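# Sharp Wasserstein Bounds for Voronoi Histograms of Expected Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

An Expected Persistence Diagram (EPD) summarizes a point cloud by a distribution of topological features. Zhang and Ting recently proposed to vectorize it by its histograms on Voronoi diagrams of $k$ random sites. Their stability bound requires separated sites and small perturbations, and their Wasserstein lower bound is void below the quantization error, which has order $k^{-1/2}$. We determine the optimal form of both bounds for random codebooks. Let the sites have a density bounded above and below on a convex window, and let two EPDs at Wasserstein distance $W$ differ only in a fixed compact part of its interior. For every $k\ge3$, the expected $\ell_1$ distance between their histograms lies between constant multiples of $\min\{W,kW^2\log(e/W)\}$ and $\sqrt k\,W$. There is no additive error, and the EPDs need no regularity. Both orders are attained, and no distribution of $k$-point codebooks has a lower bound of larger order.

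## 1 Introduction

A Persistence Diagram (PD) records the births and deaths of cycles in a filtration of a point cloud. Averaging the PDs of random subsamples gives an EPD, which is a measure on a half-plane [1, 2]. To use an EPD in a learning task, one maps it to a vector. Such a map should keep close EPDs close and distant EPDs apart.

The Voronoi-based Representation (Vrep) of Zhang and Ting [3] samples $t$ codebooks of size $k$ from each of $m$ EPDs. For each codebook $C$ it lists the masses $\Phi(\mu,C)$ that an EPD $\mu$ gives to the Voronoi cells. Theorem 4.5 of [3] states that a perturbation of size $\Delta$ changes Vrep by at most
$$mt\,(M^{\max}+kC_0^{\max})\,\Delta .$$
Its proof uses a Lipschitz EPD density and Gaussian noise. Both $C_0^{\max}$ and the permitted range of $\Delta$ depend on the smallest distance between two sites. In the other direction, Theorem 4.6 of [3] states that
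$$\|\Phi(\mu,C)-\Phi(\nu,C)\|_1\ \ge\ \frac{W_1(\mu,\nu)-W_1(\mu,\hat\mu(C))-W_1(\nu,\hat\nu(C))}{\operatorname{diam}C},\tag{1}$$
where $\hat\mu(C)$ moves the mass of each cell to its site. If $\mu$ has density at most $M$, half of its mass is at distance at least $(2\pi Mk)^{-1/2}$ from $C$. So (1) gives nothing when $W_1(\mu,\nu)\le(8\pi Mk)^{-1/2}$.

A single histogram cannot see inside its cells. Vrep, however, uses many independent codebooks, and its normalized distance concentrates around
$$D_k(\mu,\nu)=\mathbb E_C\,\|\Phi(\mu,C)-\Phi(\nu,C)\|_1 .$$
With $W=W_1(\mu,\nu)$, and under the conditions in the abstract, we prove
$$\min\{W,\ kW^2\log(e/W)\}\ \lesssim\ D_k(\mu,\nu)\ \lesssim\ \sqrt k\,W .\tag{2}$$
The lower bound is linear down to $W\approx1/(k\log k)$, far below the cell size, and it stays positive at every smaller scale.

Our contributions are: (1) A stability bound of order $\sqrt k$ for adversarial perturbations of any size, with no separation condition (Theorem 4.3). (2) Lower bounds without additive error, for arbitrary EPDs and every $k\ge3$ (Theorem 4.6). (3) A proof that both sides of (2) are optimal jointly in $k$ and $W$, including the logarithm (Theorem 4.7).

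## 2 Background

**Expected Persistence Diagram.** A PD is a counting measure on $\Omega=\{(t_1,t_2):t_2>t_1\}$. An EPD is the expectation of a random PD, and an empirical EPD is an average of finitely many PDs. As in [3], EPDs are normalized to mass one and the filtration values are bounded. We fix a compact convex *window* $Q\subset\overline\Omega$ with nonempty interior, such as $\{0\le t_1\le t_2\le T\}$, scaled so that $\operatorname{diam}Q\le1$. Our results apply to the set $\mathcal P(Q)$ of all probability measures on $Q$.

**Wasserstein distance.** The distance $W_1(\mu,\nu)$ is the minimum of $\int|x-y|\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. By Kantorovich duality, it equals $\int f\,d(\mu-\nu)$ for some 1-Lipschitz $f:\mathbb R^2\to[-1,1]$, called a potential.

**Voronoi histogram.** A codebook is a tuple $C=(c_1,\dots,c_k)$ of *sites*. The cell $V_i\subset\mathbb R^2$ consists of the points whose nearest site is $c_i$, with ties going to the smallest index. We set $\Phi(\mu,C)=(\mu(V_i))_{i\le k}$. For a family $S$ of $mt$ codebooks, Vrep is the concatenation $\hat\Phi_S(\mu)=\bigoplus_{C\in S}\Phi(\mu,C)$.

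## 3 Related Work

**Codebook representations.** Codebooks also underlie persistence bag-of-words [4], ATOL [5] and EPD quantization [2]. With a fixed codebook, hard assignment is not Lipschitz in $W_1$; see, for example, [6]. Random partitions underlie the Isolation Distributional Kernel, whose injectivity is studied qualitatively in [7]. Inverse bounds for other linear representations of persistence measures appear in [8, 9]. For Vrep itself, we know of no bounds beyond those in [3].

**Comparisons with $W_1$.** The closest inverse bounds concern half-planes and boxes. On a bounded planar set, the sliced distance satisfies $SW_1\gtrsim W_1^2$, and this order is attained [10, 11, 12]. The supremum discrepancy over boxes is also at least of order $W_1^2$ [13]. Our test sets are the dependent cells of a random tessellation. We obtain the exact dependence on their number, as well as a logarithmic gain that half-planes do not have.

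**Borrowed ideas.** Bounding a histogram distance by a separation probability is standard for embeddings of $W_1$ [14]. Smoothing a potential scale by scale, and testing sharpness on oscillating densities, follow the sliced literature, in particular [12]. Treating quadrant masses as a mixed primitive is the classical idea behind the Koksma–Hlawka inequality. Our extremal example uses the average Fourier decay of polygons due to Brandolini, Colzani and Travaglini [15]. Hilbert transforms in the direction variable of a transport equation are familiar from tomography [16].

## 4 Wasserstein Bounds for Vrep

All proofs are in Appendix A.

### 4.1 Random Codebooks

The sites are drawn independently from a law $\lambda\in\mathcal P(Q)$ with density $q$. We use one of two conditions, each with a constant $\kappa$.

- **(L)** $q$ is Lipschitz on $Q$, and may vanish. Put $\kappa^2=\pi(\|q\|_\infty+\operatorname{Lip}q)$.
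- **(B)** $0<a\le q\le b$ on $Q$. Put $\kappa^2=\pi b^2/a$.

Condition (L) is the regularity of the population EPD used in the stability proof of [3]. It covers the default and persistence-weighted codebooks drawn from such an EPD. The uniform codebook on $Q$ satisfies both conditions.

The notation $\lesssim$ hides a constant that may depend on $Q,a,b$, and on any parameters shown as subscripts.

### 4.2 Stability

**Definition 4.1 (Perturbation).** A measure $\mu'$ is a $\Delta$-perturbation of $\mu$ if the two have a coupling with $|x-x'|\le\Delta$ almost surely. A codebook $C'$ is a $\Delta$-perturbation of $C$ if $|c_i-c_i'|\le\Delta$ for all $i$. We write $\operatorname{Err}_\Delta(\mu,C)$ for the supremum of $\|\Phi(\mu,C)-\Phi(\mu',C')\|_1$ over all such $\mu'$ and $C'$.

Both kinds of perturbation are controlled by the *gap* $g_C(x)$, the second smallest of the numbers $|x-c_i|$ minus the smallest. For distinct sites in $Q$, put $R_i=\sup_{x\in V_i\cap Q}|x-c_i|$ and
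$$\Lambda(C)=\sum_i\Big(\pi R_i+\sum_{j\ne i:\ |c_i-c_j|\le3R_i}\frac{3R_i^2}{|c_i-c_j|}\Big).$$

**Lemma 4.2 (Small gaps are rare).** *Let $k\ge2$ and $\delta\ge0$.*

*(i) Under (L) or (B), $\mathbb P(g_C(x)\le\delta)\le2\kappa\sqrt k\,\delta$ for every $x\in Q$.*

*(ii) For every codebook of distinct sites in $Q$, the set $\{x\in Q:g_C(x)\le\delta\}$ has area at most $\Lambda(C)\delta$. Under (B), $\mathbb E\Lambda(C)\lesssim\sqrt k$.*

**Theorem 4.3 (Stability).** *Let $k\ge2$ and $\mu,\nu\in\mathcal P(Q)$.*

*(a) Under (L) or (B), for every $\Delta>0$,*
$$D_k(\mu,\nu)\le8\kappa\sqrt k\,W_1(\mu,\nu),\qquad\mathbb E\operatorname{Err}_\Delta(\mu,C)\le16\kappa\sqrt k\,\Delta .$$

*(b) Let $\mu$ have density at most $M$, and let each codebook in $S$ have distinct sites in $Q$. For all $\Delta>0$, and all $\Delta$-perturbations $\mu'$ of $\mu$ and $S'$ of the codebooks in $S$,*
$$\|\hat\Phi_S(\mu)-\hat\Phi_{S'}(\mu')\|_1\le L\Delta,\qquad L=8M\sum_{C\in S}\Lambda(C).$$
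*If the $mt$ codebooks are drawn from laws satisfying (B), then $\mathbb EL\lesssim mtM\sqrt k$.*

Part (a) applies to empirical EPDs. Part (b) has the deterministic form of Theorem 4.5 in [3], but needs no noise model, no smoothness of $\mu$ and no restriction on $\Delta$.

### 4.3 Dissimilarity of Two EPDs below the Cell Size

Near a Voronoi vertex, a cell is a wedge. The mass of a wedge, as a function of its apex, is a second-order primitive of the measure. Random sites move the apex continuously, so $D_k$ controls integrals of twice differentiable functions.

**Lemma 4.4 (Smooth test functions).** *Let $k\ge3$ and $\mu,\nu\in\mathcal P(Q)$. Under (B), every smooth $\varphi$ with finite $C^2$ norm satisfies*
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\lesssim D_k(\mu,\nu)\big(\|\varphi\|_\infty+k^{-1/2}\|\nabla\varphi\|_\infty+k^{-1}\|\nabla^2\varphi\|_\infty\big).$$
*Under (L), the same holds with a constant depending on $k$ and $\lambda$.*

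The sides of the wedge also rotate, and the next lemma turns this into a logarithmic gain. Write
$$X_s=\partial_1+s\partial_2,\qquad\Sigma=\{\xi\in\mathbb R^2:\ 1/4\le\xi_2\le2,\ |\xi_1|\le\xi_2\}.$$

**Lemma 4.5 (Averaging over directions).** *Let $v$ be a Schwartz function with $\operatorname{supp}\hat v\subset\Sigma$, and let $0<\delta\le1/2$. Suppose that*
$$\Big|\int vg\Big|\le A_s\big(\delta\|g\|_\infty+\|X_sg\|_\infty\big)$$
*for almost every $s\in[-4,4]$ and all Schwartz functions $g$. Then, with an absolute constant,*
$$\log(1/\delta)\,\|v\|_1\lesssim\int_{-4}^4A_s\,ds .$$

These lemmas lead to our main result.

**Theorem 4.6 (Lower bounds without additive error).** *Let $k\ge3$, $\mu,\nu\in\mathcal P(Q)$ and $W=W_1(\mu,\nu)>0$.*

*(a) Under (L), $D_k(\mu,\nu)\gtrsim_{k,\lambda}W^2$.*

*(b) Under (B), $D_k(\mu,\nu)\gtrsim\min\{W,kW^2\}$.*

*(c) Under (B), if $\operatorname{supp}(\mu-\nu)$ is at distance at least $\rho>0$ from $\partial Q$, then*
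$$D_k(\mu,\nu)\gtrsim_\rho\min\{W,\ kW^2\log(e/W)\}.$$

In particular, under (L) alone, three sites already make $D_k$ a metric on $\mathcal P(Q)$ that is Hölder equivalent to $W_1$.

### 4.4 Optimality

**Theorem 4.7 (Both bounds are sharp).** *Fix a closed disc $K$ in the interior of $Q$.*

*(a) There are $w_0>0$ and $\nu\in\mathcal P(K)$ with smooth density such that the following holds. For every $k\ge2$, every probability distribution of $k$-point codebooks and every $0<w\le w_0$, some $\mu\in\mathcal P(K)$ has $W_1(\mu,\nu)=w$ and*
$$\mathbb E\|\Phi(\mu,C)-\Phi(\nu,C)\|_1\lesssim_K\min\{w,\ kw^2\log(e/w)\}.$$
*For $k=2$, the right side can be replaced by $w^2$.*

*(b) Under (B), there is $h_1>0$ such that the following holds for all $k\ge2$ and $0<w\le h_1k^{-1/2}$. Some $x,y\in Q$ with $|x-y|=w$ satisfy $D_k(\delta_x,\delta_y)\gtrsim_K\sqrt k\,w$. The uniform measure $\mu$ on $Q$ satisfies $\mathbb E\operatorname{Err}_w(\mu,C)\gtrsim_K\sqrt k\,w$.*

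The codebook distribution in (a) is arbitrary, as long as it is fixed before $\mu$. It may come from $k$-means or quantization of training data. Thus independent sampling under (B) has the best possible worst-case order of separation on $\mathcal P(K)$. The case $k=2$ shows that $k\ge3$ is necessary in Theorem 4.6(c).

### 4.5 Finitely Many Codebooks

**Corollary 4.8.** *Fix $\mu,\nu\in\mathcal P(Q)$ and $k\ge3$. Let $S$ consist of $mt$ independent codebooks, drawn from possibly different laws satisfying (B) with the same $a,b$. Let $\underline D$ be the lower bound in Theorem 4.6(b), or in (c) when it applies, including its constant. With probability at least $1-2e^{-mt\underline D/16}$,*
$$\tfrac12\underline D\le\frac1{mt}\|\hat\Phi_S(\mu)-\hat\Phi_S(\nu)\|_1\le16\kappa\sqrt k\,W_1(\mu,\nu).$$

## 5 Conclusion

Averaging over random codebooks removes the resolution limit of a single Voronoi histogram. Under (B), the stability constant has order $\sqrt k$, and the worst-case separation inside the window has order $\min\{W,kW^2\log(e/W)\}$. Appendix B states the limits of these results.

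## A Proofs

Write $n_\alpha=(\cos\alpha,\sin\alpha)$, and let $B(x,r)$ be the open disc with center $x$ and radius $r$. We extend $q$ by zero outside $Q$ and put $\sigma=\mu-\nu$. Test functions may be complex valued.

### A.1 Proof of Lemma 4.2

**(i)** Let $G(r)=\lambda(B(x,r))$. This function is absolutely continuous, with derivative
$$G'(r)=\int_0^{2\pi}r\,q(x+rn_\alpha)\,d\alpha .$$
We claim that $G'^2\le4\kappa^2G$. By convexity, $x+rn_\alpha\in Q$ implies $x+r'n_\alpha\in Q$ for $0\le r'\le r$.

Under (B), this gives $G'(r')\ge\frac{ar'}{br}G'(r)$, so $G(r)\ge\frac{ar}{2b}G'(r)$. The claim follows because $G'(r)\le2\pi br$.

Under (L), it gives $G'(r')\ge G'(r)-2\kappa^2(r-r')$, since $\operatorname{diam}Q\le1$. Taking $r'=0$ shows that $r_*=r-G'(r)/(2\kappa^2)$ is nonnegative. Integrating over $[r_*,r]$ proves the claim.

Hence $\sqrt G$ is $\kappa$-Lipschitz. The variables $Y_i=\sqrt{G(|x-c_i|)}$ are independent with density $2y$ on $[0,1]$. If $g_C(x)\le\delta$, the two smallest of them differ by at most $\kappa\delta$. Their joint density is $4k(k-1)y_1y_2(1-y_2^2)^{k-2}$ on $y_1<y_2$. Therefore
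$$\mathbb P(g_C(x)\le\delta)\le4k(k-1)\kappa\delta\int_0^1y^2(1-y^2)^{k-2}dy=2k\kappa\delta\ \mathbb E\min_{i<k}Y_i .$$
Since $\mathbb E\min_{i<k}Y_i^2=1/k$, the right side is at most $2\kappa\sqrt k\,\delta$.

**(ii)** If $\delta>R_i$, all of $V_i\cap Q$ has area at most $\pi R_i\delta$. Suppose instead that $\delta\le R_i$. Let $x\in V_i\cap Q$ have gap at most $\delta$ and second nearest site $c_j$. Then $|c_i-c_j|\le3R_i$ and
$$0\le|x-c_j|^2-|x-c_i|^2\le3R_i\delta .$$
This confines $x$ to a strip of width $3R_i\delta/(2|c_i-c_j|)$. The strip meets $B(c_i,R_i)$ in area at most $3R_i^2\delta/|c_i-c_j|$. Summing gives the area bound.

For the expectation, let $R_{ij}\ge R_i$ be the value of $R_i$ after $c_j$ is deleted. If $R_{ij}>r$, convexity gives a point $x\in Q$ with $|x-c_i|=r$ such that $B(x,r)$ contains none of the other $k-2$ sites. Given $c_i$, fix an $r/2$-net of $Q\cap\partial B(c_i,r)$ with $O(1)$ points. For some net point $y$, the disc $B(y,r/2)$ contains none of these sites.

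For $r\le1$, the closure of this disc contains $y+\frac r2(Q-y)\subset Q$, so the disc has $\lambda$-mass at least $a|Q|r^2/4$. Thus
$$\mathbb P(R_{ij}>r)\lesssim e^{-a|Q|kr^2/4},\qquad\mathbb ER_{ij}\lesssim k^{-1/2},\qquad\mathbb ER_{ij}^3\lesssim k^{-3/2}.$$
The site $c_j$ is independent of $(c_i,R_{ij})$. Integrating over it first, the $(i,j)$ term of $\Lambda$ has expectation at most $18\pi b\,\mathbb ER_{ij}^3$. Hence $\mathbb E\Lambda\lesssim k\cdot k^{-1/2}+k^2\cdot k^{-3/2}\lesssim\sqrt k$. ∎

### A.2 Proof of Theorem 4.3

If $C'$ is a $\Delta$-perturbation of $C$, then $|x'-c_i'|$ differs from $|x-c_i|$ by at most $|x-x'|+\Delta$. So $x$ under $C$ and $x'$ under $C'$ have the same cell index whenever $g_C(x)>2|x-x'|+2\Delta$. For any coupling $\pi$ of $\mu$ and $\mu'$, it follows that
$$\|\Phi(\mu,C)-\Phi(\mu',C')\|_1\le2\,\pi\big(\{(x,x'):g_C(x)\le2|x-x'|+2\Delta\}\big).$$
Take $\Delta=0$ and an optimal coupling of $\mu$ and $\nu$. Lemma 4.2(i) then gives the bound on $D_k$.

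The same display gives $\operatorname{Err}_\Delta(\mu,C)\le2\mu(\{g_C\le4\Delta\})$. The rest of (a) follows from Lemma 4.2(i). Part (b) follows from Lemma 4.2(ii), summed over $S$. ∎

### A.3 Proof of Lemma 4.4

We first isolate the contribution of three sites. Fix $a>0$, $0<\gamma<1$, $\beta=\gamma/10$, a point $z$ and a scale $h>0$. Put
$$U_z=B(z,\beta h),\qquad B_z=B(z,(1+4\beta)h),\qquad\mathcal E(z)=\mathbb E\sum_{i:\,c_i\in B_z}|\sigma(V_i)| .$$
Let $\partial_\alpha$ be the derivative in the direction $n_\alpha^\perp$, and define
$$[\sigma]_{\alpha_1,\alpha_2}=\sup\Big\{\Big|\int\varphi\,d\sigma\Big|:\ \varphi\in C_c^\infty(U_z),\ \|\partial_{\alpha_1}\partial_{\alpha_2}\varphi\|_\infty\le1\Big\}.$$
For a point $p$ with $|p-z|=h$, let $\mathcal A_p$ be the set of angle pairs $(\alpha_1,\alpha_2)$ such that:

- $|\sin(\alpha_1-\alpha_2)|\ge\gamma$, and $(z-p)\cdot n_{\alpha_i}\ge\gamma h$ for $i=1,2$;
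- $q\ge a$ on the discs of radius $\gamma h$ around $p$ and around its mirror images $p_i=p+2((z-p)\cdot n_{\alpha_i})n_{\alpha_i}$.

**Lemma A.1 (Three sites).** *If $k\ge3$ and $\lambda(B_z)<1$, then, with a constant depending only on $\gamma$,*
$$\iint_{\mathcal A_p}[\sigma]_{\alpha_1,\alpha_2}\,d\alpha_1d\alpha_2\lesssim\Theta\,h^2\mathcal E(z),\qquad\Theta=(akh^2)^{-3}(1-\lambda(B_z))^{3-k}.$$

*Proof.* A fixed point lies on a bisector with probability zero. So the bisectors are almost surely $|\sigma|$-null, and ties can be ignored.

Condition on the event that exactly three specified sites lie in $B_z$, at positions $u_0,u_1,u_2$. The other sites are then independent with law $\lambda(\cdot\mid B_z^c)$. Let $\omega_{u_0}(y)$ be the probability that $y$ is closer to $u_0$ than to all those other sites. The signed measure $\tau_{u_0}=\omega_{u_0}\sigma$ does not depend on $u_1,u_2$.

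Let $H_i$ be the half-plane of points at least as close to $u_0$ as to $u_i$. The $\sigma$-mass of the cell of $u_0$ has conditional mean $\tau_{u_0}(H_1\cap H_2)$. Jensen's inequality, summed over the choices of indices, gives
$$\mathcal E(z)\ge k\binom{k-1}2(1-\lambda(B_z))^{k-3}\int_{B_z^3}|\tau_{u_0}(H_1\cap H_2)|\,d\lambda^{\otimes3}.\tag{3}$$

Restrict $u_0$ to $B(p,\beta h)$. Every $y\in U_z$ is within $(1+2\beta)h$ of $u_0$, and at least $(1+3\beta)h$ from $B_z^c$. Therefore $\tau_{u_0}=\sigma$ on $U_z$.

For $x\in U_z$ and $(\alpha_1,\alpha_2)\in\mathcal A_p$, set
$$r_i=(x-u_0)\cdot n_{\alpha_i}\ge\gamma h/2,\qquad u_i=u_0+2r_in_{\alpha_i}\qquad(i=1,2).$$
Then $|u_i-p_i|\le5\beta h$, so $q(u_i)\ge a$. Also $|u_i-x|=|u_0-x|$, so $u_i\in B_z$.

The pairs $(2r_i,\alpha_i)$ are polar coordinates about $u_0$. Hence $(x,\alpha_1,\alpha_2)\mapsto(u_1,u_2)$ is injective, with Jacobian
$$16r_1r_2|\sin(\alpha_1-\alpha_2)|\ge4\gamma^3h^2 .$$
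In these variables, $\tau_{u_0}(H_1\cap H_2)$ equals
$$F(x)=\tau_{u_0}\big(\{y:(x-y)\cdot n_{\alpha_i}\ge0,\ i=1,2\}\big).$$
Differentiating the indicator of the wedge along its two sides gives, as distributions,
$$\partial_{\alpha_1}\partial_{\alpha_2}F=-|\sin(\alpha_1-\alpha_2)|\,\tau_{u_0}.$$
Since $\tau_{u_0}=\sigma$ on $U_z$, we get $\|F\|_{L^1(U_z)}\ge\gamma[\sigma]_{\alpha_1,\alpha_2}$. The integral in (3) is therefore at least
$$a^3\cdot\pi\beta^2h^2\cdot4\gamma^4h^2\iint_{\mathcal A_p}[\sigma]_{\alpha_1,\alpha_2}\,d\alpha_1d\alpha_2 .$$
The lemma follows from $k\binom{k-1}2\ge k^3/9$. ∎

*Proof of Lemma 4.4.* Under either condition, $q\ge a>0$ on some disc of radius $2r_0$ in $Q$. Put $\gamma=r_0/10\le1/40$. For each $z\in Q$ there is a point $o_z$ with $r_0\le|o_z-z|\le1$ and $q\ge a$ on $B(o_z,r_0)\subset Q$.

Suppose that $|p-z|=h$ and $q\ge a$ on $B(p,10\gamma h)$. With $\theta=(z-p)/h$, consider the normals
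$$n_{\alpha_1}=\theta\sin s_1+\theta^\perp\cos s_1,\qquad n_{\alpha_2}=\theta\sin s_2-\theta^\perp\cos s_2,\qquad s_1,s_2\in[2\gamma,3\gamma].$$
We have $\sin s_i\ge\gamma$, $\sin(s_1+s_2)\ge\gamma$ and $|p_i-p|\le6\gamma h$. These pairs thus form a subset of $\mathcal A_p$ of measure $\gamma^2$, and Lemma A.1 gives
$$\Big|\int\varphi\,d\sigma\Big|\lesssim_\gamma\Theta\,h^2\mathcal E(z)\|\nabla^2\varphi\|_\infty\qquad(\varphi\in C_c^\infty(U_z)).\tag{4}$$

*Case (B).* Let $h=h_0k^{-1/2}$, where $h_0\le r_0$ and $4\pi bh_0^2\le1$. Take $p$ on the segment $[z,o_z]$ at distance $h$ from $z$. By convexity, $B(p,r_0h)\subset Q$, so (4) applies. Since $\lambda(B_z)\le1/k$, we have $\Theta\lesssim1$.

Let $Z$ be a maximal $\beta h/2$-separated subset of $\operatorname{supp}\sigma$. Choose $\chi_z\in C_c^\infty(U_z)$, $z\in Z$, that sum to one on $\operatorname{supp}\sigma$ and satisfy $\|\nabla^l\chi_z\|_\infty\lesssim h^{-l}$ for $l\le2$. The discs $B_z$ have bounded overlap, so
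$$\sum_{z\in Z}\mathcal E(z)\lesssim D_k(\mu,\nu).\tag{5}$$
Apply (4) to each $\chi_z\varphi$ and sum.

*Case (L).* Take $p=o_z$ and $h=|o_z-z|\in[r_0,1]$. The set $B(p,\gamma h)\setminus B_z$ contains a disc of radius $3\beta h$ on which $q\ge a$. Hence $\Theta\lesssim_{k,\lambda}1$, uniformly in $z$. Also $U_z\supset B(z,\beta r_0)$ and $\mathcal E(z)\le D_k$. Apply (4) with a fixed finite partition of unity subordinate to discs $B(z,\beta r_0)$ covering $Q$. ∎

### A.4 Proof of Lemma 4.5

Let $H$ be the Hilbert transform on $\mathbb R$, with symbol $-i\operatorname{sgn}\xi$. We use both directions of the Littlewood–Paley characterization of the real Hardy space on $\mathbb R$ ([17]; [18, Chapters 1 and 5]).

**(H1)** If $\psi\in C_c^\infty(\mathbb R)$ has integral zero, then every Schwartz function $G$ satisfies
$$\Big\|\Big(\sum_j|2^j\psi(2^j\cdot)*G|^2\Big)^{1/2}\Big\|_1\lesssim_\psi\|G\|_1+\|HG\|_1 .$$

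**(H2)** If finitely many Schwartz functions $g_j$ have $\operatorname{supp}\hat g_j\subset\{2^{-j-3}\le|\xi|\le2^{-j+3}\}$, then, with an absolute constant,
$$\Big\|H\sum_jg_j\Big\|_1\lesssim\Big\|\Big(\sum_j|g_j|^2\Big)^{1/2}\Big\|_1 .$$

We will apply (H1) in the slope $s$, and then (H2) along the lines of slope $s$.

Put $A=\int_{-4}^4A_s\,ds$. For a smooth function $\phi$ on $\mathbb R$, write $\phi_y=y^{-1}\phi(\cdot/y)$. Let $T_s[\phi]$ be the function on $\mathbb R^2$ with Fourier transform $\phi(s+\xi_1/\xi_2)\hat v(\xi)$. Recall that a function in the Sobolev space $W^{2,2}(\mathbb R^2)$ is the Fourier transform of an $L^1$ function of controlled norm, by Cauchy–Schwarz and Plancherel.

**Step 1: crude bounds.** Fix a smooth, compactly supported cutoff in $\{\xi_2>0,\ |\xi_1|<2\xi_2\}$ that equals one on $\Sigma$. Its Fourier multiplier fixes $v$. The transposed multiplier sends $g$ to a function with $C^1$ norm $\lesssim\|g\|_\infty$. The hypothesis thus gives $\|v\|_1\lesssim A_s$, and hence $\|v\|_1\lesssim A$. Multiplying $\phi(s+\xi_1/\xi_2)$ by the same cutoff gives
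$$\|T_s[\phi]\|_1\lesssim A\,\|\phi\|_{C^2[s-2,s+2]}\qquad(s\in\mathbb R).\tag{6}$$

**Step 2: bounds at scale $\delta$.** Fix a smooth $\eta\ge0$ of integral one, supported in $[-1,1]$. We claim that
$$\|T_s[\phi_\delta]\|_1\lesssim A_s\qquad\text{for }\phi\in\{\eta,H\eta\}\text{ and almost every }|s|\le4.\tag{7}$$
Choose $\omega\in C_c^\infty(0,\infty)$ equal to one on $[1/4,2]$. Then $T_s[\phi_\delta]$ is obtained from $v$ by the multiplier $\mathfrak m(\xi)=\omega(\xi_2)\phi_\delta(s+\xi_1/\xi_2)$. Put $\xi_1'=(\xi_1+s\xi_2)/\delta$ and $\phi^*(r)=r\phi(r)$. Then
$$\delta\,\mathfrak m=\omega(\xi_2)\,\phi(\xi_1'/\xi_2),\qquad(\xi_1+s\xi_2)\,\mathfrak m=\xi_2\,\omega(\xi_2)\,\phi^*(\xi_1'/\xi_2).$$

Note that $(H\eta)^*=1/\pi+H(\eta^*)$. Apart from this additive constant, the $l$-th derivatives of $\phi$ and $\phi^*$ are $O((1+|r|)^{-1-l})$ for $l\le2$. So each right side above is a fixed $W^{2,2}$ function of $(\xi_1',\xi_2)$, plus possibly $\xi_2\omega(\xi_2)/\pi$. Each is therefore the Fourier transform of a finite measure. An invertible linear change of frequency variables does not change the total variation of that measure.

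Consequently, the transpose of the multiplier $\mathfrak m$ sends a Schwartz function $g_0$ to a Schwartz function $g$ with $\delta\|g\|_\infty+\|X_sg\|_\infty\lesssim\|g_0\|_\infty$. The hypothesis and duality give (7).

**Step 3: a square function in the slope.** Let $\zeta=\eta_\delta-\eta$ and $G(x,s)=T_s[\zeta](x)$. For fixed $x$, this is a smooth compactly supported superposition of translates of $\zeta$. So convolutions and Hilbert transforms in $s$ act directly on $\zeta$. We have
$$\int_{\mathbb R}\big(\|T_s[\zeta]\|_1+\|T_s[H\zeta]\|_1\big)\,ds\lesssim A.\tag{8}$$
Indeed, for $|s|\le4$ we use (6) and (7). For $|s|>4$, the first term vanishes. The second is $O(As^{-2})$ by (6), because $\zeta$ has integral zero, support in $[-1,1]$ and $\|\zeta\|_1\le2$.

Fix a smooth odd $\psi$ supported in $\{1\le|r|\le2\}$, with $\int\operatorname{sgn}(r)\psi(r)\,dr=1$. Let $J\ge0$ be the largest integer with $2^{-J}\ge2\delta$. For $1\le j\le J$, put $\Psi_j=\psi_{2^{-j}}*\eta_\delta$. Then
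$$T_s[\Psi_j](x)=(\psi_{2^{-j}}*G(x,\cdot))(s)+T_s[\psi_{2^{-j}}*\eta](x).$$
The last term vanishes for $|s|>3$. By (6) and $\int\psi=0$, its $L^1(dx)$ norm is $O(2^{-j}A)$. Apply (H1) for each $x$, integrate in $x$, and use (8). This gives
$$\iint\Big(\sum_{j=1}^J|T_s[\Psi_j](x)|^2\Big)^{1/2}dx\,ds\lesssim A.\tag{9}$$

**Step 4: the same square function along lines.** The function $\Psi_j$ is supported in $\{2^{-j-1}\le|r|\le3\cdot2^{-j}\}$. Hence $2^{-j-3}\le|\xi_1+s\xi_2|\le2^{-j+3}$ on the Fourier support of $T_s[\Psi_j]$. For fixed $s$, we may therefore apply (H2) on each line $r\mapsto(r,x_2+sr)$.

The Hilbert transform along these lines has symbol $-i\operatorname{sgn}(\xi_1+s\xi_2)$. On $\Sigma$ this equals $-i\operatorname{sgn}(s+\xi_1/\xi_2)$. Integrating (H2) over $x_2$ and $s$, and using (9), we get
$$\int_{\mathbb R}\Big\|\sum_{j=1}^JT_s[\operatorname{sgn}\cdot\Psi_j]\Big\|_1ds\lesssim A .$$
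For $\phi\in C_c^\infty(\mathbb R)$ we have $\int T_s[\phi]\,ds=(\int\phi)\,v$. Also $\int\operatorname{sgn}\cdot\Psi_j=1$, since convolution with $\eta_\delta$ moves no part of $\psi_{2^{-j}}$ across the origin. The triangle inequality now gives $J\|v\|_1\lesssim A$. Together with $\|v\|_1\lesssim A$ and $J+2\ge\log_2(1/\delta)$, this proves the lemma. ∎

### A.5 Proof of Theorem 4.6

Let $f$ be a potential for $(\mu,\nu)$.

**(a) and (b).** Mollify $f$ at radius $\varepsilon$. The result $f_\varepsilon$ satisfies $\|f-f_\varepsilon\|_\infty\le\varepsilon$, $\|f_\varepsilon\|_\infty\le1$, $\|\nabla f_\varepsilon\|_\infty\le1$ and $\|\nabla^2f_\varepsilon\|_\infty\lesssim1/\varepsilon$. With $\varepsilon=W/4$, Lemma 4.4 gives
$$W/2\le\int f_\varepsilon\,d\sigma\lesssim D_k\Big(1+\frac1{kW}\Big).$$
Under (B), this is (b). Under (L), the constant depends on $k$ and $\lambda$, and (a) follows because $W\le1$.

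**(c)** Constants may now depend on $\rho$. Use Appendix A.3 with $\gamma=1/40$ and $h=h_0k^{-1/2}$, where $h_0\le\rho/2$ and $4\pi bh_0^2\le1$. Then $\Theta\lesssim1$. Choose $Z\subset\operatorname{supp}\sigma$ and the cutoffs $\chi_z$ as there, so that (5) holds.

*Step 1: all wedge directions occur.* Fix $z\in Z$, so that $B(z,2h)\subset Q$. If $|\sin(\alpha_1-\alpha_2)|\ge1/10$, the unit vector bisecting $n_{\alpha_1}$ and $n_{\alpha_2}$ has inner product at least $1/20$ with both. Hence $(\alpha_1,\alpha_2)\in\mathcal A_{z-h\theta}$ for some $\theta$ in a fixed $1/40$-net of the unit circle. The density condition holds because $p,p_1,p_2$ all lie on $\partial B(z,h)$.

Rescale by $y\mapsto(y-z)/h$, and mark the rescaled objects with a tilde. Then $[\tilde\sigma]=h^{-2}[\sigma]$ and $\|\tilde\chi_z\|_{C^2}\lesssim1$. Summing Lemma A.1 over the net gives
$$\iint_{|\sin(\alpha_1-\alpha_2)|\ge1/10}[\tilde\sigma]_{\alpha_1,\alpha_2}\,d\alpha_1d\alpha_2\lesssim\mathcal E(z).\tag{10}$$

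*Step 2: one frequency band.* Fix a smooth radial $\Upsilon$ equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Let $P_N$ be the multiplier with symbol $\Upsilon(\xi/N)-\Upsilon(2\xi/N)$. Put $\tau=\tilde\chi_z\tilde\sigma$. We claim that
$$\|P_N\tau\|_1\lesssim\frac{N^2}{\log N}\,\mathcal E(z)\qquad(N\ge2).\tag{11}$$

Split the symbol into $O(1)$ smooth pieces $\vartheta(\xi/N)$, each supported in a sector of angle $1/10$. It suffices to bound the Schwartz function $u$ with $\hat u=\vartheta(\cdot/N)\hat\tau$. By Fubini, there is an $\alpha_2$ with $n_{\alpha_2}^\perp$ in this sector for which the $\alpha_1$-integral in (10) is $\lesssim\mathcal E(z)$. Rotate coordinates so that $\partial_{\alpha_2}=\partial_2$. Then $\operatorname{supp}\vartheta\subset\Sigma$.

For $|s|\le4$, the angle between $(1,s)$ and $(0,1)$ has sine at least $17^{-1/2}>1/10$. Changing variables from $\alpha_1$ to $s$ gives numbers $E_s$ such that
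$$\Big|\int\varphi\,d\tilde\sigma\Big|\le E_s\|X_s\partial_2\varphi\|_\infty\quad(\varphi\in C_c^\infty(\tilde U_z)),\qquad\int_{-4}^4E_s\,ds\lesssim\mathcal E(z).$$

For a Schwartz function $g$, let $g_N$ be its image under the multiplier $\vartheta(-\xi/N)$. Then $\int ug=\int\tilde\chi_zg_N\,d\tilde\sigma$. The maps $g\mapsto g_N$ and $g\mapsto\partial_2g_N$ commute with $X_s$, and have $L^\infty$ operator norms $O(1)$ and $O(N)$. The product rule gives
$$\Big|\int ug\Big|\le E_s\|X_s\partial_2(\tilde\chi_zg_N)\|_\infty\lesssim NE_s\big(\|g\|_\infty+\|X_sg\|_\infty\big).$$
Thus $v=N^{-2}u(\cdot/N)$ satisfies the hypothesis of Lemma 4.5 with $\delta=1/N$ and $A_s\lesssim N^2E_s$. Since $\|v\|_1=\|u\|_1$, this proves (11).

*Step 3: summing the bands.* For a power of two $N_*\ge2$, let $f_*$ be the image of $f$ under the multiplier $\Upsilon(h\xi/N_*)$. Then $\|f-f_*\|_\infty\le K_0h/N_*$ for an absolute constant $K_0\ge1$. In the rescaled coordinates,
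$$\tilde f_*=f_0+\sum_{N=2,4,\dots,N_*}P_N\tilde f,$$
where $f_0$ is the image of $\tilde f$ under the multiplier $\Upsilon$. Since $\|f_0\|_{C^2}\lesssim1$, (10) gives $|\int f_0\,d\tau|\lesssim\mathcal E(z)$.

Let $P_N'=P_{N/2}+P_N+P_{2N}$, so that $P_N'P_N=P_N$. The kernel of $P_N'$ has integral zero and $\tilde f$ is $h$-Lipschitz, so $\|P_N'\tilde f\|_\infty\lesssim h/N$. By (11),
$$\Big|\int P_N\tilde f\,d\tau\Big|\le\|P_N'\tilde f\|_\infty\|P_N\tau\|_1\lesssim\frac{hN}{\log N}\,\mathcal E(z).$$
Summing over $N$, and then over $z$ using (5), yields
$$W-\frac{2K_0h}{N_*}\le\int f_*\,d\sigma\lesssim D_k\Big(1+\frac{hN_*}{\log N_*}\Big).\tag{12}$$

If $W>h^2$, part (b) already gives $D_k\gtrsim W$. Otherwise choose $N_*\in[4K_0h/W,\,8K_0h/W)$. Then $N_*\ge4W^{-1/2}$, so $\log N_*\ge\frac12\log(e/W)$. Now (12) gives
$$W\lesssim D_k\Big(1+\frac1{kW\log(e/W)}\Big),$$
which is (c). ∎

### A.6 Proof of Theorem 4.7

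Constants in this proof may depend on $K$.

**(a)** Place the origin at the center of $K$. Let $\nu$ have a smooth radial density $\chi$ supported in $K$. We construct one example for each term of the minimum.

First take $\mu=(1-\varepsilon)\nu+\varepsilon\delta_0$. Then $W_1(\mu,\nu)=\varepsilon\int|x|\,d\nu$, and every histogram distance is at most $2\varepsilon$. This gives the bound $O(w)$.

Next put $N=1/(4w)$. For a unit vector $\theta$, let $\mu_\theta$ have density $\chi(x)(1+\sin(N\theta\cdot x))$. By symmetry it has mass one. Testing against $N^{-1}\sin(N\theta\cdot x)$ gives, for $w_0$ small enough,
$$W_1(\mu_\theta,\nu)\ge N^{-1}\int\chi\sin^2(N\theta\cdot x)\,dx\ge\frac1{4N}=w .$$

With $\nabla_\theta=\theta\cdot\nabla$, we have the identity
$$\chi e^{iN\theta\cdot x}=\nabla_\theta\Big[\Big(\frac\chi{iN}+\frac{\nabla_\theta\chi}{N^2}\Big)e^{iN\theta\cdot x}\Big]-\frac{\nabla_\theta^2\chi}{N^2}e^{iN\theta\cdot x}.$$
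A planar Voronoi diagram of $k$ sites has at most $3k$ edges. Applying the divergence theorem on each cell gives
$$\|\Phi(\mu_\theta,C)-\Phi(\nu,C)\|_1\lesssim\frac k{N^2}+\frac1N\sum_{\text{edges }E}\Big|\int_E\chi e^{iN\theta\cdot x}\,d\ell\Big| .$$
If $E$ has unit tangent $\mathbf t$, integration by parts bounds its integral by $O(\min\{1,(N|\theta\cdot\mathbf t|)^{-1}\})$. The average of this over $\theta$ is $O(N^{-1}\log N)$. So for every codebook, the average histogram distance is $O(kN^{-2}\log N)$.

By Fubini, some $\theta$ has expected histogram distance $O(kw^2\log(e/w))$. A convex combination of $\mu_\theta$ and $\nu$ is at distance exactly $w$ from $\nu$, and its histogram distance is no larger.

For $k=2$, the only possible edge is a full line. We can then integrate by parts twice without boundary terms. The edge integral is $O(\min\{1,(N|\theta\cdot\mathbf t|)^{-2}\})$, with average $O(1/N)$. This gives $O(w^2)$.

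**(b)** Let $h_1=\operatorname{dist}(K,\partial Q)/6$, $h=h_1k^{-1/2}$ and $n=\lceil4h/w\rceil$, so that $4h\le nw\le5h$. Fix a unit vector $\theta$, and let $P(x)$ be the probability that $x$ and $x+w\theta$ lie in different cells.

For $x\in K$, the discs of radius $h$ around $x$ and $x+nw\theta$ lie in $Q$. Both contain a site with probability at least $(1-e^{-\lfloor k/2\rfloor a\pi h^2})^2\gtrsim1$. On this event their centers lie in different cells. Hence
$$\sum_{i=0}^{n-1}P(x+iw\theta)\gtrsim1\qquad(x\in K).$$
Some term is $\gtrsim1/n\gtrsim\sqrt k\,w$, which proves the statement about Dirac masses.

Integrating over $K$ gives $\int_{Q\cap(Q-w\theta)}P\gtrsim\sqrt k\,w$. For a fixed codebook, let $Y$ be the set of $x\in Q\cap(Q-w\theta)$ that are separated from $x+w\theta$. A random coloring shows that the cells can be colored red and blue so that at least a quarter of $Y$ has $x$ red and $x+w\theta$ blue. Move exactly these points by $w\theta$. For uniform $\mu$, this changes the histogram by at least $\mu(Y)/2$. Taking expectations finishes the proof. ∎

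### A.7 Proof of Corollary 4.8

The distance $X=\|\hat\Phi_S(\mu)-\hat\Phi_S(\nu)\|_1$ is a sum of $mt$ independent variables in $[0,2]$. By Theorems 4.3 and 4.6,
$$mt\underline D\le\mathbb EX\le8mt\kappa\sqrt k\,W_1(\mu,\nu).$$
The Chernoff bounds $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/16}$ and $\mathbb P(X\ge2\mathbb EX)\le e^{-\mathbb EX/6}$ give the result. ∎

## B Limitation

The EPDs being compared may be atomic, but the law of the sites must have a density. This matches the population setting of the stability analysis in [3]. It does not cover sites resampled from one fixed finite support, or the variant of Vrep with a diagonal cell.

The lower bounds concern averages over codebooks. They do not replace (1) for a single prescribed codebook, and Corollary 4.8 holds for each fixed pair rather than uniformly over $\mathcal P(Q)$.

Under (L) alone, the exponent 2 in Theorem 4.6(a) is optimal by Theorem 4.7(a), but we do not determine how the constant depends on $k$. Under (B), for EPDs that differ up to $\partial Q$, our lower bound matches Theorem 4.7(a) only up to the logarithm.
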